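# The price of contiguity in distribution-free changepoint localization: from confidence sets to confidence intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost when a distribution-free confidence set for a changepoint is required to be an interval. The two segments of the data are assumed independent and exchangeable. For i.i.d. segments with known distributions, Hore and Ramdas showed, under regularity conditions, that intervals attain the best rate available to any set. We show that this conclusion does not extend to exchangeable segments. For every miscoverage level $\alpha<1/5$, we construct two laws of a length-$n$ sequence under which one distribution-free set has bounded expected size, while every distribution-free interval of the same level has expected length at least $c\sqrt n$ under one of them. Conversely, every distribution-free set can be replaced by a randomized interval of the same level whose length is $O_{\mathbb P}(\sqrt n\log^5n)$ times the expected size of the set. More generally, if the interval may have miscoverage $\kappa\alpha$, where $\kappa\ge1$ is fixed and $\alpha$ is small enough, the worst-case loss in probability is $n^{1/(\lfloor\kappa\rfloor+1)+o(1)}$.

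## 1 Introduction

Testing each candidate location of a changepoint produces a confidence set that may consist of scattered pieces. An interval is easier to report and to act upon. Hore and Ramdas (2026b) introduced CLONE, a distribution-free method that always returns an interval, and asked whether building such intervals reduces efficiency. For i.i.d. segments they found no loss in rate.

Their coverage guarantee, however, holds for all exchangeable segments. We study the efficiency question in that generality, and for all interval procedures at once.

### 1.1 Problem setup

Let $\mathbf X=(X_1,\dots,X_n)$ take values in $\mathcal X^n$, where $\mathcal X$ is a measurable space and $n\ge3$. Write $[n]=\{1,\dots,n\}$.

**Assumption 1.** For a changepoint $\xi\in[n-1]$, the vectors $(X_i)_{i\le\xi}$ and $(X_i)_{i>\xi}$ are exchangeable and independent of each other.

The change is *genuine* if the one-dimensional marginals of the two vectors differ.

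**Definition 1.** A *level-$\alpha$ set* is a measurable, possibly randomized rule $C=C(\mathbf X)\subseteq[n-1]$ such that $\mathbb P(\xi\notin C)\le\alpha$ whenever Assumption 1 holds at $\xi$. It is a *level-$\alpha$ interval* if its output always consists of consecutive integers. The empty output is allowed.

Let $\Pi_t$ be the group of permutations of $[n]$ that preserve $[t]$, and write $\pi(\mathbf x)=(x_{\pi(1)},\dots,x_{\pi(n)})$. A uniform $\pi\in\Pi_t$ applied to a fixed $\mathbf x$ gives a law satisfying Assumption 1 at $t$. Hence every level-$\alpha$ set obeys

$$
\frac1{|\Pi_t|}\sum_{\pi\in\Pi_t}\mathbb P\big(t\notin C(\pi(\mathbf x))\big)\le\alpha\qquad\text{for all }\mathbf x\text{ and }t. \tag{1.1}
$$

In particular, it covers $t$ with probability at least $1-\alpha$ under every $\Pi_t$-invariant law.

We measure the loss due to contiguity on a polynomial scale.

**Definition 2.** The *contiguity exponent* $e(\alpha,\beta)$ is the infimum of the numbers $e\ge0$ with the following property. For any spaces $\mathcal X_n$ and level-$\alpha$ sets $C_n$ on $\mathcal X_n^n$, there are level-$\beta$ intervals $I_n$ such that
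$$|I_n|=O_{\mathbb P}\big(n^e\,\mathbb E|C_n|\big)$$
under every sequence of laws satisfying Assumption 1.

### 1.2 Existing work

Disconnected confidence sets are an old concern. For a binomial proportion, the sets of Sterne (1954) need not be intervals, and Crow (1956) repaired them without increasing their total length. Worsley (1986) and Siegmund (1988) studied changepoint confidence sets in parametric models.

Distribution-free sets were constructed by Dandapanthula and Ramdas (2025) and by Hore and Ramdas (2026a). The latter method, CONCH, inverts permutation tests over the groups $\Pi_t$. Its authors prove that every distribution-free set has this form, and (1.1) is a version of that observation. Peng et al. (2026) study rank-based scores for such sets.

The closest work is Hore and Ramdas (2026b). Their Corollary 5.2 and Proposition 5.3 concern i.i.d. segments with known distributions. Under regularity conditions, both CLONE and the interval hull of CONCH have length $O_{\mathbb P}(1/J_n)$, where $J_n$ is the Jeffreys divergence, and no valid set has a smaller order. We know of no earlier comparison between sets and intervals under Assumption 1 alone.

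Several of our tools are classical. The lower bound compares a few overlapping laws, in the manner of Low (1997). It relies on finite exchangeable laws being richer than mixtures of i.i.d. laws (Diaconis and Freedman, 1980). The upper bound uses a prior-averaged likelihood as its test statistic, following Pratt (1961). Its maximal inequality combines analytic continuation, in the spirit of Stein (1961), with an argument about polynomials bounded at integer points (Ehlich and Zeller, 1964; Nisan and Szegedy, 1994).

### 1.3 Preview of the argument

By (1.1), each candidate $t$ has a budget: it may be rejected on at most a fraction $\alpha$ of the rearrangements of the data.

Consider two recognizable patterns. The first indicates a change far from the midpoint of the sequence, and the second indicates a change about $\sqrt n$ steps from it. We arrange that most candidates can afford to be rejected on both patterns, but candidates within about $\sqrt n$ of the midpoint often cannot.

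A set can favor the second pattern. Under the first, it then reports one extra cluster of about $\sqrt n$ points. An interval that makes the same choice must also cover the gap leading to that cluster, which has order $n$. If it favors the first pattern instead, it reports about $\sqrt n$ points under the second, where the set reports $O(1)$. Either choice loses a factor $\sqrt n$.

The converse rests on a persistence property. If patterns at distance at least $w$ overrun the budget of one candidate, they typically overrun the budgets of about $w/\log^2n$ of its neighbors. The original set must then have paid for those neighbors.

### 1.4 Our contributions

(i) We construct exchangeable laws with genuine changes for which every distribution-free interval is polynomially longer than one particular CONCH set. At equal levels $\alpha<1/5$, the factor is $\sqrt n$.

(ii) We show that any level-$\alpha$ set can be converted into a level-$m\alpha$ interval that loses, in probability, a factor $n^{1/(m+1)}$ up to logarithms. The guarantee holds simultaneously for all laws satisfying Assumption 1. This is an existence result. We also give an explicit conversion with level $2m\alpha$.

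(iii) We deduce that $e(\alpha,\alpha)=1/2$ for $\alpha<1/5$, and that $e(\alpha,\kappa\alpha)=1/(\lfloor\kappa\rfloor+1)$ for each $\kappa\ge1$ and all sufficiently small $\alpha$.

**Organization of the paper.** Section 2 gives the lower bound. Section 3 gives the conversions and identifies the exponent. Section 4 discusses what remains open. The proofs are in Appendix A.

## 2 A lower bound for confidence intervals

### 2.1 The construction

Fix an integer $k\ge2$ and $\alpha,\beta\in(0,1)$. Call $(\alpha,\beta)$ *$k$-separated* if there are $\theta,a_1,\dots,a_k\in(0,1)$ such that

$$
a_j+\theta\sum_{i>j}a_i<\alpha\qquad\text{for all }j\in[k], \tag{2.1}
$$

$$
\beta\,(1+\alpha\theta^{1-k})<A:=1-\prod_{j=1}^k(1-a_j). \tag{2.2}
$$

Condition (2.1) says that a typical candidate can afford the relevant patterns. Condition (2.2) will show that the midpoint cannot.

**Lemma 2.1.**

(a) The pair $(\alpha,\beta)$ is $2$-separated if $\beta<\alpha(3-\alpha)/(2+4\alpha)$. This includes $\beta=\alpha<1/5$.

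(b) If $0<\kappa<k$, then $(\alpha,\kappa\alpha)$ is $k$-separated for all sufficiently small $\alpha$.

Fix parameters satisfying (2.1) and (2.2). By (2.2),
$$\gamma=\tfrac13\{(A-\beta)\theta^{k-1}-\alpha\beta\}$$
is positive. For $j\in[k]$, set

$$
s_j=n^{1-j/k},\qquad D_j=\lfloor n^{1/k}s_j/5\rfloor,\qquad t_*=\lceil n/2\rceil,\qquad \xi_j=t_*-D_j.
$$

For large $n$, the points $\xi_1<\dots<\xi_k<t_*$ lie in $[n/4,3n/4]$.

**The base law.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathcal X=\mathbb T^k\cup\{\star\}$, where $\star$ is an extra symbol. Under the base law $Q$, the observations are i.i.d. in $\mathbb T^k$ with independent coordinates. Coordinate $i$ is *active* with probability $q_i$, where

$$
q_1=1,\qquad q_i=\frac{\gamma}{kD_i}\quad(i\ge2).
$$

An active coordinate is uniform on $\mathbb T$, and an inactive one equals zero. Let $W_i(s)\in\mathbb T$ be the sum of coordinate $i$ over the first $s$ observations. Thus $W_1$ is refreshed at every step, while for $i\ge2$ the sum $W_i$ stays constant over stretches of order $D_i$.

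**The changepoint laws.** Define the events

$$
H_j=\{W_1(\xi_j)\in(0,a_j)\},\qquad E_1=H_1,\qquad E_j=H_j\cap\{W_j(\xi_j)\in(0,\theta)\}\quad(j\ge2).
$$

Each $E_j$ is a symmetric condition on the first $\xi_j$ observations. Therefore $Q_j=Q(\cdot\mid E_j)$ satisfies Assumption 1 at $\xi_j$.

For $\omega\in(0,1/2]$, define $P_{j,\omega}$ as follows. Draw from $Q_j$ and, independently with probability $1-\omega$, replace all of the first $\xi_j$ observations by $\star$. This law satisfies Assumption 1 with a genuine change at $\xi_j$.

**The set.** If $\mathbf x$ contains no $\star$, let $G(\mathbf x)$ be the largest $j$ with $\mathbf x\in E_j$, or $0$ if there is none. If $\mathbf x$ contains a $\star$, let $G(\mathbf x)=k+1$ when its stars form an initial segment, and $0$ otherwise. Put

$$
p_t(\mathbf x)=\frac1{|\Pi_t|}\sum_{\pi\in\Pi_t}\mathbf 1\{G(\pi(\mathbf x))\ge G(\mathbf x)\},\qquad C=\{t\in[n-1]:p_t>\alpha\}. \tag{2.3}
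$$

This is CONCH with score $-G$. Each $p_t$ is a permutation $p$-value, so $C$ is a level-$\alpha$ set.

### 2.2 Sets versus intervals

**Theorem 2.2.** Suppose $(\alpha,\beta)$ is $k$-separated. There is a constant $K$, independent of $n$, such that the following hold for all large $n$.

(a) For all $j\in[k]$ and $\omega\in(0,1/2]$, the set (2.3) satisfies
$$\mathbb E_{P_{j,\omega}}|C|\le1+K\omega s_j.$$

(b) For every level-$\beta$ interval $I$, there is $j\in[k]$ such that, for all $\omega\in(0,1/2]$,
$$P_{j,\omega}\big(|I|\ge n^{1/k}s_j/5\big)\ge\gamma\omega.$$

Choosing $\omega=1/(2s_j)$ and $\omega=1/2$, respectively, gives the two parts of the next statement.

**Corollary 2.3.** Suppose $(\alpha,\beta)$ is $k$-separated. There are $c,K'>0$ such that the following hold for all large $n$.

(a) There are $k$ laws with genuine changes under each of which $\mathbb E|C|\le K'$, while every level-$\beta$ interval has $\mathbb E|I|\ge cn^{1/k}$ under one of them.

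(b) There are $k$ laws with genuine changes such that every level-$\beta$ interval has $\mathbb P(|I|\ge cn^{1/k}\,\mathbb E|C|)\ge c$ under one of them.

*Remark 2.1 (Procedures covered).* The interval may be designed with full knowledge of the $k$ laws, though not of which one is true. The proof uses its coverage only at $\xi_1,\dots,\xi_k$ and $t_*$. The bound therefore applies to CLONE with any reference estimator, scores and radius grid, and to the hull of any CONCH set.

*Remark 2.2 (Genuine changes).* It would not help to require coverage only for genuine changes. Each law used in the proof becomes genuine if its first segment is replaced by stars with an arbitrarily small probability, and coverage passes to the limit.

## 3 Converting sets into intervals

### 3.1 An explicit conversion

Let $C$ be a level-$\alpha$ set. We first separate its evidence by direction. For $s\in[n-1]$, let $\psi_s^+(\mathbf x)$ be the probability that $C$ omits $s$ after the entries of $\mathbf x$ beyond position $s$ are uniformly shuffled. Define $\psi_s^-(\mathbf x)$ in the same way, shuffling the first $s$ entries instead. Set $\psi_s^\pm=0$ for $s\notin[n-1]$.

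Fix an integer $m\ge1$, and let $v=\lceil n^{1/(m+1)}\rceil$ and $w_j=v^j$. For $j\in[m]$ and $t\in[n-1]$, form the window averages

$$
\Psi^+_{j,t}=\frac1{w_j}\sum_{s=t-w_j+1}^{t}\psi_s^+,\qquad
\Psi^-_{j,t}=\frac1{w_j}\sum_{s=t}^{t+w_j-1}\psi_s^-.
$$

Draw one independent $U\sim\mathrm{Unif}(0,1)$. Discard $t$ if, for some $j\in[m]$,

$$
U<\min_{t'\ge t}\Psi^+_{j,t'}\qquad\text{or}\qquad U<\min_{t'\le t}\Psi^-_{j,t'}. \tag{3.1}
$$

Each condition discards a final or an initial segment of $[n-1]$. The remaining points therefore form an interval $I$.

**Proposition 3.1.** The rule (3.1) is a level-$2m\alpha$ interval. Under every law satisfying Assumption 1,
$$\mathbb E|I|\le\lceil n^{1/(m+1)}\rceil\,\big(2+m\,\mathbb E|C|\big).$$

### 3.2 A sharp conversion

The rule (3.1) pays $\alpha$ for each scale and each direction. The exponent depends on the number of scales we can afford, so this factor two matters. The next theorem lets the two directions share one budget.

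**Theorem 3.2.** For each integer $m\ge1$ there is a constant $K_m$ with the following property. For every level-$\alpha$ set $C$ and every $\eta\in(0,1)$, there is a level-$m(\alpha+\eta)$ interval $I$ such that, under every law satisfying Assumption 1,

$$
\mathbb E|I|\le K_m\,\eta^{-3}\,n^{1/(m+1)}\log^2n\;\big(1+\mathbb E|C|\big).
$$

The slack $\eta$ can be removed if length is measured in probability.

**Corollary 3.3.** For every level-$\alpha$ set $C$ and integer $m\ge1$, there is a level-$m\alpha$ interval $I$ such that, under every law satisfying Assumption 1 and for every $M>0$,

$$
\mathbb P\Big(|I|>M\,n^{1/(m+1)}\log^5n\,\big(1+\mathbb E|C|\big)\Big)\le\frac{K_m}M+\frac1{\alpha\log n}.
$$

### 3.3 The contiguity exponent

**Theorem 3.4.** We have $e(\alpha,\alpha)=1/2$ for every $\alpha\in(0,1/5)$. For every $\kappa\ge1$, there is $\alpha_0(\kappa)>0$ such that

$$
e(\alpha,\kappa\alpha)=\frac1{\lfloor\kappa\rfloor+1}\qquad\text{for all }\alpha\in(0,\alpha_0(\kappa)).
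$$

Thus extra miscoverage improves the exponent only in whole multiples of $\alpha$.

When $\kappa$ is not an integer and $\alpha<\alpha_0(\kappa)$, Corollary 2.3(a) and Theorem 3.2 also match in expectation, up to a factor $\log^2n$. They match at some conventional levels too. For instance, the worst-case ratio of expected sizes when a $90\%$ set is replaced by an $88\%$ interval is $\sqrt n$, up to that factor.

## 4 Discussion

Under exchangeability alone, no choice of estimator, score or testing scheme makes intervals uniformly as efficient as sets. At equal levels $\alpha<1/5$, the worst-case loss in probability is $\sqrt n$ up to logarithms.

Our lower bound uses laws that constrain sums over the pre-change segment. They are not i.i.d., and we make no claim of a polynomial loss for i.i.d. segments. The sharp conversion solves a linear program of factorial size, and we do not know a practical version. Finally, we have not determined the exponent for expected length at integer $\kappa$, or $e(\alpha,\beta)$ for all pairs of levels.

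## A Proofs

### A.1 Proving the lower bound

#### A.1.1 Proof of Lemma 2.1

For (a), take $\theta=1/2$, $a_2=a$ and $a_1=a/2$, with $a<\alpha$. Then (2.1) holds. As $a\uparrow\alpha$, we have $A\to\alpha(3-\alpha)/2$, which exceeds $\beta(1+2\alpha)$ by hypothesis. So (2.2) holds for $a$ close to $\alpha$.

For (b), choose $\theta\in(0,1)$ with $\kappa(1+k\theta)<k$, and let every $a_j$ equal $\alpha/(1+k\theta)$. Then (2.1) holds. As $\alpha\to0$, the left side of (2.2) is $\kappa\alpha+O(\alpha^2)$ and the right side is $k\alpha/(1+k\theta)+O(\alpha^2)$. $\square$

#### A.1.2 Proof of Theorem 2.2

For $i\ge2$ and $s\ge n/4$,
$$Q\big(W_i(s)\in(0,\theta)\big)=\theta\{1-(1-q_i)^s\}.$$
This is at most $\theta$, and it tends to $\theta$ because $nq_i\to\infty$. Hence $Q(H_j)=a_j$, and $Q(E_j)\le\theta a_j$ for $j\ge2$. Moreover, every $Q(E_j)$ is bounded away from zero for large $n$.

**Step 1: The set is small.** For an event $F$, write
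$$\bar F_t=\frac1{|\Pi_t|}\sum_{\pi\in\Pi_t}\mathbf 1\{\pi(\mathbf X)\in F\}.$$
On $E_j$, the data contain no star and $G\ge j$. Therefore

$$
p_t\le Z_{j,t}:=(\overline{H_j})_t+\sum_{i>j}(\overline{E_i})_t\qquad\text{on }E_j.
$$

By (2.1), $\mathbb E_QZ_{j,t}\le\alpha-\delta$ for some $\delta>0$ independent of $n$, $j$ and $t$. Chebyshev's inequality and Lemma A.1 below give

$$
\mathbb E_{Q_j}|C|\le\frac1{Q(E_j)}\sum_{t=1}^{n-1}\frac{\operatorname{Var}_Q(Z_{j,t})}{\delta^2}
\le\frac{8k}{\delta^2Q(E_j)}\Big(1+\sum_{i>j}\frac1{q_i}\Big)\le Ks_j.
$$

The last step uses $D_i\le s_j$ for $i>j$, and $s_j\ge1$.

Now suppose the first $\xi_j$ observations have been replaced by stars. For $t>\xi_j$ we have $p_t=\binom t{\xi_j}^{-1}$, and for $t<\xi_j$ we have $p_t=\binom{n-t}{n-\xi_j}^{-1}$. Both are at most $4/n$, so $C=\{\xi_j\}$ for large $n$. This proves (a).

**Step 2: The interval often contains $t_*$.** Let
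$$N=\{W_i(t_*)\in(0,\theta)\text{ for all }i\ge2\}.$$
Then $Q(N)\to\theta^{k-1}$. The law $Q(\cdot\mid N)$ satisfies Assumption 1 at $t_*$, so

$$
Q(N,\ t_*\notin I)\le\beta\,Q(N). \tag{A.1}
$$

Let $N'$ be the event that, for each $i\ge2$, coordinate $i$ is inactive at all positions in $(\xi_i,t_*]$. Its complement has probability at most $\sum_{i\ge2}D_iq_i\le\gamma$.

On $N\cap N'$, the events $E_j$ and $H_j$ coincide for every $j$. The variables $W_1(\xi_1),\dots,W_1(\xi_k)$ are independent and uniform, and they are independent of $N\cap N'$. Thus

$$
Q\Big(N\cap\bigcup_jE_j\Big)\ge A\,Q(N\cap N')\ge A\,Q(N)-\gamma.
$$

Subtracting (A.1), we obtain for large $n$

$$
\sum_{j=1}^kQ(E_j)\,Q_j(t_*\in I)\ge(A-\beta)Q(N)-\gamma\ge\alpha\beta+\gamma.
$$

By (2.1) with $j=1$, we have $\sum_jQ(E_j)<\alpha$. Hence some $j$ satisfies $Q_j(t_*\in I)\ge\beta+\gamma$.

**Step 3: The interval is long.** For this $j$, coverage gives $Q_j(\xi_j\notin I)\le\beta$. So with $Q_j$-probability at least $\gamma$, the interval contains both $\xi_j$ and $t_*$. On that event,
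$$|I|\ge D_j+1\ge n^{1/k}s_j/5.$$
Since $P_{j,\omega}\ge\omega Q_j$ as measures, (b) follows. $\square$

#### A.1.3 Auxiliary lemma

**Lemma A.1.** Let $\xi\in[n/4,3n/4]$ and $i\in[k]$, and let $F$ be an event determined by $W_1(\xi)$ and $W_i(\xi)$. Then
$$\sum_{t=1}^{n-1}\operatorname{Var}_Q(\bar F_t)\le 8/q_i.$$

*Proof.* The variance of $\bar F_t$ is the average, over independent uniform $\pi,\pi'\in\Pi_t$, of
$$\operatorname{Cov}_Q\big(\mathbf 1\{\pi(\mathbf X)\in F\},\,\mathbf 1\{\pi'(\mathbf X)\in F\}\big).$$

Fix $\pi$ and $\pi'$, let $J=\pi([\xi])\setminus\pi'([\xi])$, and condition on the observations outside $J$. This fixes the second indicator. If coordinate $i$ is active somewhere in $J$, the sums that determine the first indicator are jointly uniform, whatever the conditioning.

The conditional mean of the first indicator therefore has the form $(1-\rho)c+\rho f$. Here $c$ is a constant, $0\le f\le1$, and $\rho=(1-q_i)^{|J|}$. So the covariance is at most $\rho$.

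Given $\pi'$, the size $|J|$ is hypergeometric with $|t-\xi|$ draws. Its success fraction is $\xi/t$ if $t>\xi$, and $(n-\xi)/(n-t)$ if $t<\xi$. Both are at least $1/4$. The mean of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence

$$
\operatorname{Var}_Q(\bar F_t)\le\mathbb E(1-q_i)^{|J|}\le(1-q_i/4)^{|t-\xi|},
$$

where the last inequality extends to $q_i=1$ by continuity. Summing over $t$ proves the lemma. $\square$

### A.2 Proof of Proposition 3.1

Suppose Assumption 1 holds at $\xi$. For $1\le s\le\xi$, shuffling the entries beyond $s$ produces a $\Pi_s$-invariant law. By (1.1), $\mathbb E\psi_s^+\le\alpha$, and hence $\mathbb P(U<\Psi^+_{j,\xi})\le\alpha$. The same bound holds for $\Psi^-_{j,\xi}$. A union bound gives miscoverage at most $2m\alpha$.

For $s>\xi$, shuffling the entries beyond $s$ does not change the law. So $Z=\sum_{s=\xi+1}^{n-1}(1-\psi_s^+)$ has mean $\mathbb E|C\cap(\xi,n)|$.

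For every $t\ge\xi+w_j$, we have $\Psi^+_{j,t}\ge1-Z/w_j$. The probability that $I$ contains any such $t$ is therefore at most $\mathbb EZ/w_j$. Since $w_{m+1}\ge n$,

$$
\mathbb E|I\cap(\xi,n)|\le(w_1-1)+\sum_{j=1}^mw_{j+1}\frac{\mathbb EZ}{w_j}=v-1+mv\,\mathbb EZ.
$$

Add the symmetric bound for the points left of $\xi$, and one for $\xi$ itself. $\square$

### A.3 Proving the sharp conversion

Let $\sigma$ be a uniform permutation of $[n]$, and let $T_t=\{\sigma(1),\dots,\sigma(t)\}$. The sets $T_t$ form a Markov chain: given $T_t$, the orders inside and outside $T_t$ are independent and uniform.

#### A.3.1 Proof of Theorem 3.2

**Step 1: Reduction to a finite problem.** A *finite rule* is a randomized map $C$ from permutations of $[n]$ to subsets of $[n-1]$. It has level $\alpha$ if $\mathbb P(t\notin C\mid T_t)\le\alpha$ for all $t\in[n-1]$. For a nonempty proper subset $S\subset[n]$, its risk is
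$$R_C(S)=\mathbb E\big[|C|\mid T_{|S|}=S\big].$$

Put $\Lambda=K_m\eta^{-3}n^{1/(m+1)}\log^2n$. We claim that every finite rule $C$ of level $\alpha$ admits an interval-valued finite rule $I$ of level $m(\alpha+\eta)$ with

$$
R_I(S)\le\Lambda\,(1+R_C(S))\qquad\text{for all }S. \tag{A.2}
$$

We first show that the claim implies the theorem. For each $\mathbf y\in\mathcal X^n$, the finite rule $\sigma\mapsto C(\sigma(\mathbf y))$ has level $\alpha$ by (1.1). The interval rules of level $m(\alpha+\eta)$ that satisfy (A.2) for it form a nonempty polytope. Only the right-hand sides of its defining inequalities depend on $\mathbf y$, and they do so measurably. Let $I_{\mathbf y}$ be its point of least Euclidean norm, which is a measurable choice.

Given $\mathbf X$, draw $\sigma$ independently, define $\mathbf Y$ by $Y_{\sigma(i)}=X_i$, and report $I_{\mathbf Y}(\sigma)$. Suppose Assumption 1 holds at $\xi$. For $\pi\in\Pi_\xi$, the pair $(\pi(\mathbf X),\sigma\circ\pi)$ has the same law as $(\mathbf X,\sigma)$, and it yields the same $\mathbf Y$ and $T_\xi$. So, given $(\mathbf Y,T_\xi)$, the permutation $\sigma$ is uniform among those with that $T_\xi$. Both conclusions of the theorem follow by conditioning on $(\mathbf Y,T_\xi)$.

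**Step 2: Reduction to a prior.** The interval rules of a given level form a compact convex set, and $R_I(S)$ is linear in $I$. By the minimax theorem, it suffices to satisfy (A.2) on average under each probability vector $\nu$ on the sets $S$, with $I$ allowed to depend on $\nu$.

Fix $\nu$, and define

$$
g_s=\binom ns\nu(T_s)\quad(s\in[n-1]),\qquad g=\sum_{s=1}^{n-1}g_s.
$$

Then $\mathbb Eg=1$ and $\sum_S\nu(S)R_C(S)=\mathbb E[g|C|]$. We must find $I$ with $\mathbb E[g|I|]\le\Lambda(1+\mathbb E[g|C|])$.

**Step 3: The interval.** Let $v=\lceil n^{1/(m+1)}\rceil$ and $w_j=v^j$. For each $j\in[m]$, let $\mathcal B_j$ partition $[n-1]$ into consecutive blocks of length $w_j$, the last possibly shorter. For a block $B\in\mathcal B_j$ with first point $b$, put

$$
l_B=b-w_j,\qquad u_B=b+3w_j,\qquad
G_B=\max\Big\{\sum_{s\le l_B}g_s,\ \sum_{s\ge u_B}g_s\Big\},
$$

where empty sums are zero.

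For $t\in B$, let $p_{j,t}$ be the fraction of permutations $\sigma'$ with the same $T_t$ as $\sigma$ for which $G_B(\sigma')\ge G_B(\sigma)$. Let $I$ be the interval hull of

$$
\{t:\ p_{j,t}>\alpha+\eta\text{ for all }j\in[m]\}. \tag{A.3}
$$

Each $p_{j,t}$ is a valid $p$-value given $T_t$. So $I$ has level $m(\alpha+\eta)$.

**Step 4: Its length in terms of blocks.** For $B\in\mathcal B_j$, let $F_B=\{\max_{t\in B}p_{j,t}>\alpha+\eta\}$. Fix $s\in[n-1]$. If (A.3) is nonempty, let $t$ be its farthest point from $s$.

If $|t-s|<3w_1$, then $|I|\le6w_1$. Otherwise $3w_j\le|t-s|<3w_{j+1}$ for some $j\in[m]$, and $|I|\le6w_{j+1}$. In the latter case, let $B\in\mathcal B_j$ contain $t$. Then $F_B$ occurs, and $s\le l_B$ or $s\ge u_B$.

Multiplying by $g_s$ and summing over $s$ gives

$$
\mathbb E[g|I|]\le6v+12\sum_{j=1}^mw_{j+1}\sum_{B\in\mathcal B_j}\mathbb E[G_B\mathbf 1_{F_B}]. \tag{A.4}
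$$

**Step 5: Comparison with the set.** Fix $B\in\mathcal B_j$ and $\lambda\ge0$. Write $\phi_t=\mathbb P(G_B>\lambda\mid T_t)$ and $B^+=[l_B,u_B]\cap[n-1]$. On $\{G_B>\lambda\}$, we have $p_{j,t}\le\phi_t$ for $t\in B$. Lemma A.2 below therefore gives

$$
\mathbb P(G_B>\lambda,\ F_B)\le\frac{K_0}{\eta^3}\Big\{\frac{\log^2n}{w_j}\sum_{t\in B^+}\mathbb E(\phi_t-\alpha)_++\frac{\mathbb P(G_B>\lambda)}{n^3}\Big\}.
$$

Because $C$ has level $\alpha$,
$$(\phi_t-\alpha)_+\le\mathbb P(G_B>\lambda,\ t\in C\mid T_t).$$
Integrating over $\lambda$ and using $G_B\le g$, we get

$$
\mathbb E[G_B\mathbf 1_{F_B}]\le\frac{K_0}{\eta^3}\Big\{\frac{\log^2n}{w_j}\,\mathbb E\big[g\,|C\cap B^+|\big]+\frac1{n^3}\Big\}.
$$

At each scale there are at most $n$ blocks, and each $t$ lies in at most five of the sets $B^+$. Also $w_{j+1}/w_j=v\le2n^{1/(m+1)}$ and $w_{j+1}\le2^{m+1}n$. Substituting in (A.4) proves the required bound for a suitable $K_m$. $\square$

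#### A.3.2 Auxiliary lemmas

**Lemma A.2 (A maximal inequality).** Let $w\ge1$ be an integer and $b\in[n-1]$. Put $B=[b,b+w)\cap[n-1]$, $l=b-w$, $u=b+3w$ and $B^+=[l,u]\cap[n-1]$.

Let $E^-$ be an event determined by $(T_s)_{s\le l}$, empty if $l<1$. Let $E^+$ be an event determined by $(T_s)_{s\ge u}$, empty if $u>n-1$. Write $E=E^-\cup E^+$ and $\phi_t=\mathbb P(E\mid T_t)$. There is an absolute constant $K_0$ such that, for all $\alpha,\eta\in(0,1)$,

$$
\mathbb P\Big(\max_{t\in B}\phi_t>\alpha+\eta\Big)\le\frac{K_0}{\eta^3}\Big\{\frac{\log^2n}w\sum_{t\in B^+}\mathbb E(\phi_t-\alpha)_++\frac{\mathbb P(E)}{n^3}\Big\}.
$$

*Proof.* For $t\in B^+$, let $x_t=\mathbb P(E^-\mid T_t)$ and $y_t=\mathbb P(E^+\mid T_t)$. The Markov property gives $\phi_t=x_t+y_t-x_ty_t$.

*Case $u>n-1$.* Here $\phi_t=x_t$, and we may assume $l\ge1$. Since $x_t=\mathbb P(E^-\mid T_t,\dots,T_n)$, the process $(x_t-\alpha)_+$ is a submartingale as $t$ decreases to $l$. For each $s\in[l,b]$, Doob's inequality bounds the probability in the lemma by $\eta^{-1}\mathbb E(\phi_s-\alpha)_+$. Averaging over these $w+1$ values of $s$ proves the claim.

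*Case $u\le n-1$.* Let $h_0$ and $\mathcal E_t$ be as in Lemma A.3 below. For $t\in B$ and $0\le h\le h_0$,

$$
\phi_{t+h}\ge x_{t+h}(1-y_t)+y_t-|y_{t+h}-y_t|.
$$

Lemma A.3 thus gives $\mathbb E[\phi_{t+h}\mid T_t]\ge\phi_t-\eta/2$ outside $\mathcal E_t$.

Let $\tau$ be the first $t\in B$ with $\phi_t>\alpha+\eta$, and $\tau=\infty$ if there is none. On $\{\tau=t\}\setminus\mathcal E_t$, the Markov property yields

$$
\mathbb E\Big[\sum_{s\in B^+}(\phi_s-\alpha)_+\,\Big|\,T_1,\dots,T_t\Big]\ge(h_0+1)\,\frac\eta2.
$$

These events are disjoint for different $t$. Therefore

$$
\mathbb P(\tau<\infty)\le\frac2{\eta(h_0+1)}\sum_{s\in B^+}\mathbb E(\phi_s-\alpha)_++\sum_{t\in B}\mathbb P(\mathcal E_t).
$$

The bounds on $h_0$ and $\mathbb P(\mathcal E_t)$ in Lemma A.3 finish the proof. $\square$

**Lemma A.3 (Persistence).** In the setting above, suppose $u\le n-1$. There is an integer $0\le h_0\le w$ with $h_0+1\ge c\eta^2w/\log^2n$, where $c>0$ is absolute, such that the following hold for every $t\in B$.

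(a) For $0\le h\le h_0$, we have $\mathbb E[|y_{t+h}-y_t|\mid T_t]\le\eta/4$.

(b) There is an event $\mathcal E_t$, determined by $T_t$, with $\mathbb P(\mathcal E_t)\le256\,\eta^{-2}n^{-4}\,\mathbb P(E^-)$. Outside $\mathcal E_t$,
$$\big|\mathbb E[x_{t+h}\mid T_t]-x_t\big|\le\eta/4\qquad\text{for }0\le h\le h_0.$$

*Proof.* Set

$$
r=\frac w{16},\qquad M=\Big\lfloor \frac r2\Big\rfloor,\qquad d=\lceil2\log_2n\rceil,\qquad
h_0=\Big\lfloor\min\Big\{\frac{\eta M}{64d^2},\frac{\eta^2w}{16}\Big\}\Big\rfloor.
$$

The lower bound on $h_0+1$ follows from $M\ge w/64$ when $w\ge64$, and from $h_0+1\ge1$ otherwise.

**Step 1: Diagonalizing the chain.** Let $V_j$ be the span of the functions

$$
\chi(T)=\prod_{i=1}^j\big(\mathbf 1\{e_i\in T\}-\mathbf 1\{e_i'\in T\}\big),
$$

where $e_1,e_1',\dots,e_j,e_j'$ are distinct elements of $[n]$. We use the following standard fact (see Filmus, 2016). Under the uniform measure on the $s$-subsets of $[n]$, the space of all functions is the orthogonal sum of the restrictions of $V_0,\dots,V_{\min(s,n-s)}$. For larger $j$, the functions in $V_j$ vanish on these subsets.

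Write $(z)_j=z(z-1)\cdots(z-j+1)$. For $f\in V_j$, $s\le s'$ and $j\le\min(s,n-s)$,

$$
\mathbb E[f(T_s)\mid T_{s'}]=\frac{(s)_j}{(s')_j}f(T_{s'}),\qquad
\mathbb E[f(T_{s'})\mid T_s]=\frac{(n-s')_j}{(n-s)_j}f(T_s). \tag{A.5}
$$

To check the first identity, take $f=\chi$. If $T_{s'}$ contains both or neither of the elements of some pair, both sides vanish by symmetry. Otherwise $\chi(T_s)=\chi(T_{s'})$ when $T_s$ retains the $j$ relevant elements, and $\chi(T_s)=0$ when it does not. The second identity follows by the same argument applied to complements.

Combining the two identities gives

$$
\big\|\mathbb E[f(T_s)\mid T_{s'}]\big\|_2^2=\frac{(s)_j\,(n-s')_j}{(s')_j\,(n-s)_j}\,\|f(T_s)\|_2^2. \tag{A.6}
$$

For $j\ge1$ the factor is at most $s/s'$. So conditional expectation from level $s$ to level $s'$ has norm at most $\sqrt{s/s'}$ on mean-zero functions. The same holds for its adjoint, which is conditional expectation from level $s'$ to level $s$.

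**Step 2: Proof of (a).** Given $T_t$, the sets $T_{t+h}\setminus T_t$ form the same kind of chain on $n-t$ elements. Moreover, $y_{t+h}=\mathbb E[y_u\mid T_t,T_{t+h}]$, where $y_u\in[0,1]$, and its conditional mean given $T_t$ is $y_t$. Step 1 gives
$$\operatorname{Var}(y_{t+h}\mid T_t)\le\frac h{u-t}\le\frac hw\le\frac{\eta^2}{16}.$$
This proves (a).

**Step 3: Analytic continuation in $h$.** Part (b) is trivial if $l<1$, so assume $l\ge1$. Write $x_l=\sum_jf_j(T_l)$ with $f_j\in V_j$. Note that $\|x_l\|_2^2\le\mathbb P(E^-)$.

Let $N=n-t\ge w$ and $D=t-l\ge w$. Components with $j>N$ vanish at all levels from $t$ onward. By (A.5), for integers $0\le h\le w$ we have $\mathbb E[x_{t+h}\mid T_t]=\Phi(h)$, where

$$
\Phi(z)=\sum_{j\le\min(l,N)}\lambda_j(z)\,\mathbb E[f_j(T_l)\mid T_t],\qquad
\lambda_j(z)=\frac{(t)_j\,(N-z)_j}{(t+z)_j\,(N)_j}.
$$

All poles have modulus greater than $w$. We claim that

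$$
\|\Phi(z)\|_2\le\|x_l\|_2\qquad\text{for all complex }z\text{ with }|z|\le r. \tag{A.7}
$$

The summands of $\Phi$ are orthogonal. By (A.6), the squared norm of the $j$th summand is at most $\|f_j(T_l)\|_2^2$ times

$$
\prod_{i=0}^{j-1}\frac{1-D/(t-i)}{(1-r/(t-i))^2}\ \cdot\prod_{y=N-j+1}^{N}\rho(y),
\qquad\text{where }\rho(y)=\frac{(1+r/y)^2}{1+w/y}.
$$

Every factor in the first product lies in $[0,1]$, because $2r\le D<t-i$.

For the second product, $\rho(y)\le1$ exactly when $y\ge r^2/(w-2r)=w/224$. As $j$ runs from $0$ to $N$, the product therefore first decreases and then possibly increases. Its maximum is at $j=0$ or at $j=N$. At $j=0$ it equals one. At $j=N$ it is at most

$$
\prod_{y=1}^w\rho(y)\le2^{-w}\exp\Big(2\int_0^w\log(1+r/y)\,dy\Big)\le2^{-w}\exp\big(2r(1+\log17)\big)<1.
$$

Here the integral equals $w\log(1+r/w)+r\log(1+w/r)$, and $(1+\log17)/8<\log2$. This proves (A.7).

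**Step 4: Proof of (b).** Expand $\Phi(z)=\sum_{i\ge0}c_i(z/r)^i$, where the $c_i$ are real functions of $T_t$. Cauchy's formula and (A.7) give $\|c_i\|_2\le\|x_l\|_2$. Hence $Z=\sum_{i>d}2^{-i}|c_i|$ satisfies $\|Z\|_2\le n^{-2}\|x_l\|_2$. By Markov's inequality for $Z^2$, the event $\mathcal E_t=\{Z>\eta/16\}$ has the stated probability bound.

Fix a value of $T_t$ outside $\mathcal E_t$. If $h_0=0$ there is nothing more to prove, so assume $h_0\ge1$. Then $M\ge64d^2$.

Let $P$ be the Taylor polynomial of $\Phi$ of degree $d$. On $[0,M]$ it is within $\eta/16$ of $\Phi$. At the integers in this range, $\Phi$ takes values in $[0,1]$, so $|P|\le2$ there. Writing $\Delta=\max_{[0,M]}|P'|$, we get $\max_{[0,M]}|P|\le2+\Delta/2$.

A. A. Markov's inequality for polynomials of degree at most $d$ states that $\Delta\le(2d^2/M)\max_{[0,M]}|P|$. Together, these bounds give $\Delta\le8d^2/M$. For $0\le h\le h_0$, it follows that

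$$
|\Phi(h)-\Phi(0)|\le\frac\eta8+\frac{8d^2h}M\le\frac\eta4.
$$

Since $\Phi(0)=x_t$, this proves (b). $\square$

### A.4 Proof of Corollary 3.3

Apply Theorem 3.2 with $\eta=1/\log n$. With probability $\eta/(\alpha+\eta)$, independently of everything else, replace the resulting interval by $[n-1]$. The miscoverage is then at most
$$m(\alpha+\eta)\cdot\frac{\alpha}{\alpha+\eta}=m\alpha.$$
The replacement has probability at most $1/(\alpha\log n)$. Markov's inequality, applied to the length of the original interval, gives the term $K_m/M$. $\square$

### A.5 Proof of Theorem 3.4

Let $m=\lfloor\kappa\rfloor$. Coverage implies $\mathbb E|C|\ge1-\alpha$, and a level-$m\alpha$ interval also has level $\kappa\alpha$. Corollary 3.3 therefore gives $e(\alpha,\kappa\alpha)\le1/(m+1)$.

By Lemma 2.1, the pair $(\alpha,\kappa\alpha)$ is $(m+1)$-separated for all small $\alpha$, and for all $\alpha<1/5$ when $\kappa=1$. Take $C_n$ to be the sets (2.3) with $k=m+1$. For any level-$\kappa\alpha$ intervals $I_n$, Corollary 2.3(b) supplies a sequence of laws under which
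$$\mathbb P\big(|I_n|\ge cn^{1/(m+1)}\,\mathbb E|C_n|\big)\ge c$$
for all large $n$. So no $e<1/(m+1)$ has the property in Definition 2. $\square$
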